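# A Geometric-Mean Strengthening of Prékopa's Theorem, with a Random Coordinate Scheme for Probability Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** By Prékopa's theorem, the distribution function $F$ of a logconcave random vector $\zeta\in\mathbb R^n$ is logconcave. We strengthen this theorem for every logconcave distribution. Split the argument $z$ into the conditional mean of $\zeta$ given $\zeta\le z$, and the mean slack. Prékopa's inequality remains true when the mean slacks are averaged geometrically, and no smaller mean will do. It follows that the conditional covariance matrix is bounded by the diagonal matrix with entries $(\partial_i\log F)^{-2}$, wherever these derivatives exist and are positive. This bound is sharp in every dimension.

We apply the inequality to a scheme that uses one noisy partial derivative per iteration and needs no step length. For two-sided constraints and any origin-symmetric logconcave distribution, the expected error after $K$ iterations is $O(n^2K^{-1}\log K)$. Given exact function values, the same rate holds for one-sided constraints with a nondegenerate normal or a strongly logconcave distribution. The constant then depends on the starting probability and, in the last case, on the strong logconcavity parameter.

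**Keywords** Stochastic programming, probability maximization, logconcave distributions, coordinate methods, moment measures

## 1 Introduction

We study the problem

$$\max\ \mathrm P(Tx\ge\zeta)\quad\text{subject to}\quad Ax\le b,\tag{1}$$

where the feasible domain is nonempty and bounded, and $\zeta\in\mathbb R^n$ is a logconcave random vector. We write $F$ for its distribution function and put $\varphi=-\log F$.

Prékopa [20] proved that $\varphi$ is convex. Later work often needed more than convexity. The stability theory of Henrion and Römisch [14] uses a strong concavity assumption. Fábián et al. [11] solved (1) by inner approximation of the epigraph of $\varphi$, and Fábián [10] analyzed the convergence of that scheme. For normal distributions, Csizmás, Drenyovszki, Szántai and Fábián [9] generated the test points by random coordinate steps and proved almost sure convergence. They obtained strong convexity by adding a quadratic term to $\varphi$.

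This raises the question of how much curvature $\varphi$ has by itself. At first sight it need have none. If the $-\zeta_i$ are independent exponential variables, then $\varphi$ is linear on the negative orthant. In that example, however, moving $z$ merely translates the conditional distribution. We separate this effect by writing

$$z=m(z)+h(z),\qquad m(z)=\mathrm E[\zeta\mid\zeta\le z],$$

and we call $h(z)$ the *mean slack*. Our main result is that, for every logconcave distribution,

$$F\Big((1-\lambda)m(z)+\lambda m(z')+h(z)^{1-\lambda}h(z')^{\lambda}\Big)\ \ge\ F(z)^{1-\lambda}F(z')^{\lambda}\tag{2}$$

whenever $F(z),F(z')>0$ and $0<\lambda<1$. Operations on vectors are componentwise. Prékopa's inequality is the weaker statement with the arithmetic mean of $h(z)$ and $h(z')$.

An entropy form of (2) yields a second sharp inequality. If $s=\nabla\log F(z)$ exists and is positive, then

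$$\operatorname{Cov}(\zeta\mid\zeta\le z)\ \preceq\ \operatorname{diag}\big(h_i(z)/s_i\big)\ \preceq\ \operatorname{diag}\big(s_i^{-2}\big).\tag{3}$$

Each diagonal entry is determined by the values of $F$ on one axis-parallel line through $z$. No constant depending on the dimension or on the dependence structure appears.

The closest earlier work is in convex geometry. For origin-symmetric bodies, geometric averaging of support values is the subject of the log-Brunn–Minkowski conjecture of Böröczky, Lutwak, Yang and Zhang [3]. A Gaussian precursor is due to Cordero-Erausquin, Fradelizi and Maurey [7]. Local forms were studied by Kolesnikov and Milman [17], and [2] is a survey.

As we recall it, a 2026 preprint of OpenAI [19] proves the symmetric conjecture using moment coordinates, a fourth-order operator and a sum-of-squares estimate. These ideas underlie appendix A, and we do not claim them. We could not consult that preprint, so we prove everything we need from its approach. The contribution here is to replace symmetry by an exponential tilt, and to treat translations and dilations together. Distribution functions require both steps, since the event $\zeta\le z$ is not symmetric even when $\zeta$ is.

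Section 2 states the main inequality and derives its consequences for $\varphi$. Section 3 describes a coordinate scheme in an idealized setting, and section 4 adapts it to probability maximization. The main inequality is proved in the appendices.

## 2 The Probabilistic Function and Its Models

After dropping constant components and translating, we may write $\zeta=G\xi$. Here $G\in\mathbb R^{n\times d}$ has nonzero rows $g_i^T$, and $\xi$ has a density $e^{-U}$, where $U:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. This includes singular distributions of $\zeta$.

Let $Q\succeq0$ be a matrix such that $U(v)-\frac12\|v\|_Q^2$ is convex, where $\|v\|_Q^2=v^TQv$. The choice $Q=0$ is always allowed.

The function $F$ is continuous. Where $F(z)>0$, let $\rho_z$ be the conditional density of $\xi$ given $\zeta\le z$. Denote its mean by $\mu(z)$ and its covariance matrix by $\Sigma(z)$. Then $m(z)=G\mu(z)$, $h(z)>0$ and $\Sigma(z)\succ0$.

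Throughout, $-s$ denotes any subgradient of $\varphi$ at $z$. Monotonicity gives $s\ge0$.

**Observation 2.1** *We have $s_ih_i(z)\le1$.*

*Proof.* For $r\ge0$, convexity gives

$$\mathrm P(z_i-\zeta_i\ge r\mid\zeta\le z)=F(z-re_i)/F(z)\le e^{-s_ir}.\tag{4}$$

Integrate over $r$. □

### 2.1 The Main Inequality

Call a triple $(\rho,\mu,h)$ *admissible* if $\rho$ is a logconcave probability density on $\mathbb R^d$ with mean $\mu$, the vector $h\in\mathbb R^n$ is positive, and $G(v-\mu)\le h$ for $\rho$-almost every $v$. The relative entropy of $\rho$ is

$$\mathcal D(\rho)=\int(\log\rho+U)\,\rho.$$

The triple $(\rho_z,\mu(z),h(z))$ is admissible, and $\mathcal D(\rho_z)=\varphi(z)$.

**Theorem 2.2** *Let $(\rho^j,\mu^j,h^j)$, $j=0,\dots,k$, be admissible, and let $\lambda_j>0$ with $\sum_j\lambda_j=1$. Put $\bar\mu=\sum_j\lambda_j\mu^j$ and $\bar h=\prod_j(h^j)^{\lambda_j}$. Then*

$$\varphi(G\bar\mu+\bar h)\ \le\ \sum_j\lambda_j\mathcal D(\rho^j)-\frac12\sum_j\lambda_j\|\mu^j-\bar\mu\|_Q^2.\tag{5}$$

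*In particular, (2) holds.*

The proof is given in appendix B.

The geometric mean cannot be lowered. Let $\xi$ be uniform on $[-1,1]^d$, let $\zeta=(\xi,-\xi)$, and take $z=(y,y)$ with $0<y\le\mathbf 1$. Then $m(z)=0$ and $F(z)=\prod_i y_i$, so (2) is an equality for any two such points.

**Remark 2.3** Let $K_0,K_1$ be convex bodies with centroids at the origin and support functions $\sigma_0,\sigma_1$. Take $\xi$ uniform on a ball containing both, $\rho^j$ uniform on $K_j$, and $h^j_i=\sigma_j(g_i)$. As the $g_i$ run through a dense sequence of unit vectors, (5) gives

$$\operatorname{vol}\{v:\ g^Tv\le\sigma_0(g)^{1-\lambda}\sigma_1(g)^\lambda\ \text{for all }g\}\ \ge\ \operatorname{vol}(K_0)^{1-\lambda}\operatorname{vol}(K_1)^\lambda.$$

This is the centered version of the log-Brunn–Minkowski inequality; see [2]. We make no priority claim for this by-product.

### 2.2 Inner and Outer Models

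Given test points $z^0,\dots,z^k$ of positive probability, the polyhedral model $\varphi_k$ of [9], [11] combines them linearly. Theorem 2.2 suggests the model

$$\hat\varphi_k(z)=\min\Big\{\sum_j\lambda_j\varphi(z^j):\ \sum_j\lambda_jm(z^j)+\exp\Big(\sum_j\lambda_j\log h(z^j)\Big)\le z\Big\},$$

where the weights range over the unit simplex. The constraints are convex in $(\lambda,z)$. By (5), monotonicity, and the inequality of arithmetic and geometric means,

$$\varphi\le\hat\varphi_k\le\varphi_k.$$

Linear cuts can be strengthened as well. Let $\omega(r)=r-1-\log r\ge0$.

**Corollary 2.4** *Let $F(z)>0$, and write $\mu=\mu(z)$, $h=h(z)$. If $(\rho,\mu',h')$ is admissible and $z'=G\mu'+h'$, then*

$$\mathcal D(\rho)\ \ge\ \varphi(z)-s^T(z'-z)+\sum_is_ih_i\,\omega\Big(\frac{h_i'}{h_i}\Big)+\frac12\|\mu'-\mu\|_Q^2.\tag{6}$$

*In particular, for any $z'$ with $F(z')>0$, this holds with $\mathcal D(\rho)=\varphi(z')$, $\mu'=\mu(z')$ and $h'=h(z')$.*

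*Proof.* Put $z(\lambda)=G((1-\lambda)\mu+\lambda\mu')+h^{1-\lambda}(h')^\lambda$. Then $z(0)=z$, and the derivative at $0$ is $z'-z-h\,\omega(h'/h)$. The subgradient inequality and (5) give

$$\varphi(z)-s^T(z(\lambda)-z)\le(1-\lambda)\varphi(z)+\lambda\mathcal D(\rho)-\tfrac12\lambda(1-\lambda)\|\mu'-\mu\|_Q^2.$$

Subtract $\varphi(z)$, divide by $\lambda$, and let $\lambda\downarrow0$. □

Suppose that $z^\star=Tx^\star$ is optimal in (1) and has positive probability. Some subgradient $-s^\star$ then satisfies $s^{\star T}(z-z^\star)\le0$ for all feasible $z=Tx$. For those with $F(z)>0$, (6) gives a growth condition valid for every logconcave distribution:

$$\varphi(z)-\varphi(z^\star)\ \ge\ \sum_is_i^\star h_i(z^\star)\,\omega\Big(\frac{h_i(z)}{h_i(z^\star)}\Big).$$

### 2.3 Covariance and Curvature

**Theorem 2.5** *Wherever $F(z)>0$, we have*

$$\Sigma(z)^{-1}\ \succeq\ Q+\sum_{i=1}^n\frac{s_i}{h_i(z)}\,g_ig_i^T.\tag{7}$$

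*If $s>0$, then (3) holds.*

*Proof.* We omit the argument $z$ and put $\Delta=\operatorname{diag}(s_i/h_i)$. Fix $\theta\in\mathbb R^d$. For small $t$, let $\rho$ be the probability density proportional to $e^{t\theta^Tv}\rho_z(v)$. Its mean and relative entropy are

$$\mu'=\mu+t\Sigma\theta+O(t^2),\qquad\mathcal D(\rho)=\varphi(z)+\tfrac12t^2\theta^T\Sigma\theta+O(t^3).$$

The triple $(\rho,\mu',z-G\mu')$ is admissible, so (6) applies with $z'=z$. Comparing the terms of order $t^2$ gives

$$\theta^T\Sigma\theta\ge\theta^T\Sigma(G^T\Delta G+Q)\Sigma\theta.$$

This proves (7).

For $N=\Delta^{1/2}G\Sigma^{1/2}$, inequality (7) implies $N^TN\preceq I$, and hence $NN^T\preceq I$. This is the first inequality in (3). The second is observation 2.1. □

If the $-\zeta_i$ are independent standard exponential variables and $z<0$, all three matrices in (3) equal the identity.

Without the sum, (7) is the covariance bound of Brascamp and Lieb [4]. The sum is the contribution of the constraints. For the uniform distribution on a polytope with unit facet normals $g_i$, the number $s_i$ is the area of the $i$th facet divided by the volume, and $h_i$ is the distance of its hyperplane from the centroid.

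**Corollary 2.6** *Let $\zeta$ be normal with mean zero and covariance matrix $C\succ0$. Then $h(z)=z+Cs$, and*

$$C\ \preceq\ \big(\nabla^2\varphi(z)\big)^{-1}\ \preceq\ C+\operatorname{diag}\big(h_i(z)/s_i\big)\qquad(z\in\mathbb R^n).$$

*Proof.* Take $G=I$ and $Q=C^{-1}$. Differentiating $F(z)=\int_{y\ge0}e^{-U(z-y)}dy$ gives $s=-Qm(z)$ and $\nabla^2\varphi=Q-Q\Sigma Q$. By (7), the Hessian lies between $Q-Q(Q+\Delta)^{-1}Q=(C+\Delta^{-1})^{-1}$ and $Q$. □

## 3 A Solution Scheme in an Idealized Setting

Let $\mathcal Y\subset\mathbb R^n_+$ be compact and convex. We minimize a function $\phi$ defined on the positive points of $\mathcal Y$, and suppose that it has a positive minimizer $y^\star$.

**Assumption 3.1** *There is a known $\bar w>0$ such that each positive $y\in\mathcal Y$ has an associated vector $w(y)\in[0,\bar w]^n$ with*

$$\phi(y)-\phi(y^\star)\le\sum_iw_i(y)\log(y_i^\star/y_i).\tag{8}$$

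*Given $y$ and $i$, we can draw an unbiased estimate of $w_i(y)$ that takes values in $[0,\bar w]$.*

The scheme keeps one weight per coordinate, starting from $W^0=\mathbf 1$. Iteration $k=0,1,\dots$ has three steps.

1. Find the maximizer $y^k$ of $\sum_iW_i^k\log y_i$ over $\mathcal Y$.
2. Select an axis $i_k$ uniformly and independently of the past. Draw a fresh unbiased estimate $\eta_k\in[0,1]$ of $w_{i_k}(y^k)/\bar w$.
3. Set $W^{k+1}=W^k+\eta_ke_{i_k}$.

This is a follow-the-leader method for logarithmic losses. Its analysis follows a familiar pattern; compare Hazan, Agarwal and Kale [13].

**Theorem 3.2** *Under assumption 3.1, for every $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathrm E\,\phi(y^k)-\phi(y^\star)\le\bar w\,\varepsilon_K,\qquad\varepsilon_K:=\frac{n^2}{K}\Big(1+2\log\Big(1+\frac Kn\Big)\Big).$$

*Proof.* Let $M_k$ be the maximum in step 1. Fix $k$ and abbreviate $W=W^k$, $i=i_k$, $\eta=\eta_k$ and $r=y^{k+1}/y^k$. Optimality of $y^k$ gives $\sum_jW_j(r_j-1)\le0$. Since $\log r_j\le r_j-1$,

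$$\sum_jW_j\log r_j+\eta\log r_i\le(W_i+\eta)\log r_i-W_i(r_i-1).$$

The right-hand side is largest at $r_i=1+\eta/W_i$. Its value there is at most $\log(1+\eta/W_i)$, because $\eta\le1$. Therefore

$$M_{k+1}\le M_k+\eta_k\log y^k_{i_k}+\log\big(W^{k+1}_{i_k}/W^k_{i_k}\big).$$

Summing, and using $\sum_iW_i^K\le n+K$, we get

$$M_K\le M_0+\sum_k\eta_k\log y^k_{i_k}+n\log(1+K/n).$$

Evaluating the last objective at $\lambda y^0+(1-\lambda)y^\star$ gives

$$M_K\ge M_0+n\log\lambda+\sum_k\eta_k\log y^\star_{i_k}+K\log(1-\lambda).$$

With $\lambda=n/(n+K)$, the two bounds yield

$$\sum_k\eta_k\log\big(y^\star_{i_k}/y^k_{i_k}\big)\le n+2n\log(1+K/n).$$

The summands are bounded, since optimality also gives $y^k\ge y^0/(n+K)$. By (8), the conditional expectation of the $k$th summand given the past is at least $(\phi(y^k)-\phi(y^\star))/(n\bar w)$. Taking expectations finishes the proof. □

## 4 Adapting the Scheme to Probability Maximization

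### 4.1 Justification of the Assumption for One-Sided Constraints

We standardize the components of $\zeta$ to have mean zero and variance one. As in [9], a feasible starting solution $\check x$ is assumed known. Let $0<p<1$ satisfy $F(T\check x)\ge p$. We treat two cases:

- **(N)** $\zeta$ is nondegenerate normal, with any correlation matrix. We put $\kappa=1$.
- **(S)** $\zeta$ has a density $e^{-U}$ with $U(v)-\|v\|^2/(2\kappa)$ convex, for a known $\kappa>0$. No smoothness is required.

**Theorem 4.1** *In either case, let $a=(\kappa+1)/p$ and $\bar w=(\kappa+3)/p^2$. If $F(z),F(z')\ge p$, then $z+a\mathbf 1$ and $z'+a\mathbf 1$ are positive, and*

$$\varphi(z)-\varphi(z')\le\sum_is_i(z_i+a)\log\frac{z_i'+a}{z_i+a},\qquad0\le s_i(z_i+a)\le\bar w.\tag{9}$$

*Proof.* A univariate logconcave density of unit variance is at most $1$ [18, lemma 5.5]. Hence $F(z)-F(z-re_i)\le r$, and (4) gives $F(z)s_i\le1$.

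We first show that

$$F(z)\sum_is_i(g_i^Tv)^2\le\kappa\|v\|_Q^2\qquad(v\in\mathbb R^n).\tag{10}$$

In case (S), this is immediate with $G=I$ and $Q=I/\kappa$.

In case (N), take $\xi$ standard normal, $Q=I$, and $G$ invertible with unit rows. Then $F(z)s_i$ is the integral of the normal density over the $i$th facet of $\{G\xi\le z\}$. For a unit vector $v$, almost every line parallel to $v$ meets the boundary at most twice. Projecting the facets along $v$ gives

$$F(z)\sum_is_i|g_i^Tv|\le2/\sqrt{2\pi}<1.$$

Since $|g_i^Tv|\le1$, this implies (10).

Let primes indicate quantities belonging to $z'$. Since $\mathrm E\zeta_i=0$, both $|m_i|$ and $|m_i'|$ are at most $\mathrm E|\zeta_i|/(2p)\le1/(2p)$. Thus $c_i=m_i+a$ and $c_i'=m_i'+a$ exceed $\kappa/p$. This proves the positivity claim, and observation 2.1 gives

$$s_i(z_i+a)=s_ih_i+s_ic_i\le1+(\kappa+\tfrac32)/p^2\le\bar w.$$

Inequality (6) can be written as

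$$\varphi(z)-\varphi(z')\le\sum_is_i\Big(m_i'-m_i+h_i\log\frac{h_i'}{h_i}\Big)-\frac12\|\mu'-\mu\|_Q^2.$$

The elementary bound $\omega(r)\le(r-1)^2/(2\min\{1,r\})$ gives

$$m_i'-m_i\le c_i\log\frac{c_i'}{c_i}+\frac p{2\kappa}(m_i'-m_i)^2.$$

After this substitution, the quadratic terms have a nonpositive sum by (10). Finally, concavity of the logarithm gives

$$c_i\log\frac{c_i'}{c_i}+h_i\log\frac{h_i'}{h_i}\le(z_i+a)\log\frac{z_i'+a}{z_i+a}.\qquad\square$$

We apply section 3 with

$$\mathcal Y=\{y\ge0:\ y-a\mathbf 1\le Tx,\ Ax\le b\ \text{for some }x\},\qquad\phi(y)=\min\{\varphi(y-a\mathbf 1),-\log p\},$$

and $y^\star=Tx^\star+a\mathbf 1$. Given $y>0$, let $t\ge1$ be the smallest number with $F(ty-a\mathbf 1)\ge p$. Put $z=ty-a\mathbf 1$ and $w_i(y)=s_i(z_i+a)$.

Then $\varphi(z)=\phi(y)$ and $z+a\mathbf 1\ge y$, so (9) implies (8). Finding $t$ is a line search in function values, which we assume to be exact.

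**Corollary 4.2** *In case (N) or (S), run the scheme with exact function values and with estimates as in assumption 3.1. Let $x^k$ be a feasible solution belonging to $y^k$, and let $\hat x$ be the best of $\check x,x^0,\dots,x^{K-1}$. Then*

$$\mathrm E\log\frac{F(Tx^\star)}{F(T\hat x)}\le\frac{\kappa+3}{p^2}\,\varepsilon_K.$$

*Proof.* We have $\varphi(T\hat x)\le\min_k\phi(y^k)$. Apply theorem 3.2. □

**Remark 4.3** In case (N), a single scenario gives a suitable estimate. Draw $\zeta$ conditionally on $\zeta_i=z_i$. If $\zeta\le z$, return $(z_i+a)e^{-z_i^2/2}/(\sqrt{2\pi}F(z))$; otherwise return $0$. This is unbiased by formula (25) of [9], and it is at most $\bar w=4/p^2$.

### 4.2 Justification of the Assumption for Two-Sided Constraints

Let $\xi$ have any even logconcave density. Consider

$$\phi(y)=-\log\mathrm P(|\zeta|\le y),\qquad\mathcal Y=\{y\ge0:\ y\le Tx,\ Ax\le b\ \text{for some }x\},$$

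and suppose that $\mathcal Y$ contains a positive point. Put $w_i(y)=s_iy_i$, where $-s$ is now a subgradient of $\phi$ at $y$.

**Corollary 4.4** *We have $w(y)\in[0,1]^n$, and (8) holds. With unbiased estimates taking values in $[0,1]$, the average $\bar y$ of $y^0,\dots,y^{K-1}$ satisfies $\mathrm E\,\phi(\bar y)-\phi(y^\star)\le\varepsilon_K$.*

*Proof.* Apply (2) to $(\zeta,-\zeta)$. The conditional means vanish, so

$$\phi\big(y^{1-\lambda}(y^\star)^\lambda\big)\le(1-\lambda)\phi(y)+\lambda\phi(y^\star).$$

Letting $\lambda\downarrow0$ as in corollary 2.4 gives (8).

Conditionally on the other constraints, $\zeta_i$ has an even logconcave density. The probability is therefore concave in $y_i$, and it vanishes at $y_i=0$. Hence $1-r/y_i\le e^{-s_ir}$ for $0<r<y_i$, which gives $s_iy_i\le1$. Theorem 3.2 and convexity of $\phi$ complete the proof. □

## 5 Conclusions

For every logconcave distribution, the probabilistic function is curved in the mean slacks. Theorem 2.2 states this sharply. It yields tighter inner and outer models, a growth condition that does not depend on the distribution, and the covariance bound (3).

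In the cases of section 4, this curvature gives a convergence rate for a random coordinate scheme, without Lipschitz constants and without regularizing the objective. For normal distributions, the bound does not depend on the correlation matrix.

The scheme differs from the column generation method of [9]: its master problem has a separable logarithmic objective. We have not tested it numerically.

## A Calculus in Moment Coordinates

In the appendices, $x$ is a point of $\mathbb R^d$, and repeated coordinate indices are summed.

Let $\nu=e^{-V}dx$ be a probability measure with mean zero, where $V\in C^\infty(\mathbb R^d)$ and $\nabla^2V\succeq cI$ for some $c>0$. Expectations and norms of functions refer to $\nu$.

We represent $\nu$ as a moment measure in the sense of Cordero-Erausquin and Klartag [8]. Three published results are used.

- **(a)** Suppose that a probability measure with mean zero has density $e^{-V'}$ on a bounded open convex set, where $V'$ is convex and bounded together with its derivatives of all orders. Then it is the image of $e^{-\psi}dq$ under $\nabla\psi$, for a smooth convex $\psi$ on $\mathbb R^d$ with bounded Hessian. See Berman and Berndtsson [1] and Klartag [15].
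- **(b)** Suppose that the gradient of a convex function carries a probability density $e^{-\psi}$ with $\nabla^2\psi\preceq\beta I$ to a density $e^{-V'}$, where $V'-c\|x\|^2/2$ is convex and may take the value $+\infty$. Then this gradient is $\sqrt{\beta/c}$-Lipschitz. This is Caffarelli's contraction theorem [5], [16].
- **(c)** Suppose that the gradient of a convex function carries one positive $C^{k,\alpha}_{\rm loc}$ probability density on $\mathbb R^d$ to another, where $0<\alpha<1$. Then it is a $C^{k+1,\alpha}_{\rm loc}$ diffeomorphism of $\mathbb R^d$. See Cordero-Erausquin and Figalli [6].

**Lemma A.1** *There is a smooth $\psi$ with $0\prec\nabla^2\psi\preceq c^{-1}I$ whose gradient is a diffeomorphism of $\mathbb R^d$ carrying $e^{-\psi}dq$ to $\nu$.*

*Proof.* Condition $\nu$ on the ball of radius $R$, and translate the result to have mean zero. Call this measure $\nu_R$. Take $\psi_R$ from (a), translated so that its minimum is at the origin. By (b), the least bound $\beta$ on its Hessian satisfies $\beta\le\sqrt{\beta/c}$. Thus $\beta\le1/c$.

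Put $\tilde\psi_R=\psi_R-\psi_R(0)$, so that $0\le\tilde\psi_R(q)\le\|q\|^2/(2c)$. Its convex conjugate is nonnegative and satisfies

$$\int\tilde\psi_R^*\,d\nu_R\le\int q^T\nabla\psi_R(q)\,e^{-\psi_R(q)}dq=d.$$

For large $R$, the densities of $\nu_R$ have a common positive lower bound on the ball of radius $2$. A convex function is at most its average over a ball centered at the given point. Hence $\tilde\psi_R^*\le M$ on the unit ball, with $M$ independent of $R$. It follows that $\tilde\psi_R(q)\ge\|q\|-M$.

By the Arzelà–Ascoli theorem, a subsequence of $\tilde\psi_R$ converges locally uniformly together with its gradients. Dominated convergence shows that the normalized limit $\psi$ carries $e^{-\psi}dq$ to $\nu$ by its gradient, which is $1/c$-Lipschitz. Repeated use of (c) gives the remaining claims. □

For $x=\nabla\psi(q)$, put $H(x)=\nabla^2\psi(q)$. This bounded matrix field is the Stein kernel of Fathi [12]. The operators

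$$D^a=H^{ab}\partial_b$$

are the partial derivatives with respect to $q$. Hence they commute, and $D^cH^{ab}$ is symmetric in all three indices.

Write $\operatorname{div}Y=\partial_bY^b-(\partial_bV)Y^b$. For smooth compactly supported $f$, integration by parts in $q$ gives $\mathrm E[D^af]=\mathrm E[x^af]$. Thus the adjoint of $D^a$ is $x^a-D^a$, and

$$\operatorname{div}H^{a\cdot}=-x^a.\tag{11}$$

Define

$$\mathcal Lu=(x^a-D^a)\partial_au=-\operatorname{div}(H\nabla u).$$

Given $u\in C_c^\infty(\mathbb R^d)$, put

$$B^i_a=D^i\partial_au,\qquad S=H(\nabla^2u)H=BH,\qquad\delta^i=-\operatorname{div}S^{i\cdot}=(x^a-D^a)B^i_a.$$

Applying $D^i$ to the definition of $\mathcal L$ gives $\delta^i=D^i(\mathcal Lu-u)$. Consequently

$$f_u:=\mathcal L(\mathcal L-1)u=-\operatorname{div}\delta,$$

and every smooth function $v$ satisfies

$$\mathrm E[vf_u]=\mathrm E[\delta^T\nabla v]=\mathrm E\operatorname{tr}(S\nabla^2v).\tag{12}$$

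**Lemma A.2** *For $u\in C_c^\infty(\mathbb R^d)$,*

$$\mathrm Ef_u^2\ \ge\ \mathrm E\big[\delta^T\nabla^2V\delta+\operatorname{tr}(\nabla^2V\,SH^{-1}S)\big].$$

*Proof.* Let $J^i_j=\partial_j\delta^i$. Two integrations by parts give

$$\mathrm Ef_u^2=\mathrm E[\delta^T\nabla^2V\delta+\operatorname{tr}J^2].$$

The matrices $JH=\big(D^jD^i(\mathcal Lu-u)\big)_{ij}$ and $BH=S$ are symmetric. Hence $J-B$ is similar to a symmetric matrix, and $\operatorname{tr}(J-B)^2\ge0$. It is therefore enough to prove

$$\mathrm E\big[2\operatorname{tr}(JB)-\operatorname{tr}B^2-\operatorname{tr}(\nabla^2V\,SH^{-1}S)\big]\ge0.\tag{13}$$

Differentiating $\delta^i=(x^a-D^a)B^i_a$ gives

$$J^i_j=B^i_j+(x^a-D^a)\partial_jB^i_a-(\partial_jH^{ab})\partial_bB^i_a.$$

Thus

$$\mathrm E\operatorname{tr}(JB)=\mathrm E\big[\operatorname{tr}B^2+(D^aB^j_i)(\partial_jB^i_a)-(\partial_jH^{ab})B^j_i\partial_bB^i_a\big].$$

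Differentiating (11) gives $(\partial_j\partial_bV)H^{ab}=I^a_j+\operatorname{div}(\partial_jH^{a\cdot})$. Since $SH^{-1}S=B^2H$, we obtain

$$\mathrm E\operatorname{tr}(\nabla^2V\,SH^{-1}S)=\mathrm E\big[\operatorname{tr}B^2-(\partial_jH^{ab})\,\partial_b(B^j_iB^i_a)\big].$$

The left-hand side of (13) is therefore the expectation of

$$\mathcal I=2(D^aB^j_i)(\partial_jB^i_a)+(\partial_jH^{ab})\big(B^i_a\partial_bB^j_i-B^j_i\partial_bB^i_a\big).$$

We show that $\mathcal I\ge0$ pointwise. Each contraction pairs an upper index with a lower one, so $\mathcal I$ is invariant under linear changes of coordinates. We may thus assume $H=I$ at the point considered. There $\partial_cH^{ab}$ is fully symmetric and $B=\nabla^2u$. Put

$$R_{abi}=(\partial_bH^{ak})\,\partial_k\partial_iu,\qquad P_{abi}=\partial_bB^a_i=\partial_a\partial_b\partial_iu+R_{abi}.$$

Both arrays are symmetric in their first two indices, and

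$$\mathcal I=2P_{abi}P_{iba}+R_{abi}(P_{abi}-P_{iba}).$$

The last bracket is antisymmetric in $a$ and $i$, whereas $P-R$ is fully symmetric. We may therefore replace $R$ by $P$, which gives

$$\mathcal I=P_{abi}P_{abi}+P_{abi}P_{iba}=\frac12\sum_{a,b,i}(P_{abi}+P_{iba})^2\ge0.\qquad\square$$

**Lemma A.3** *The closure of $\{f_u:u\in C_c^\infty\}$ in $L^2(\nu)$ contains every function orthogonal to the affine functions.*

*Proof.* Let $g\in L^2(\nu)$ be orthogonal to all $f_u$. We must show that $g$ is affine. It is a distributional solution of $\mathcal L(\mathcal L-1)g=0$. This equation is elliptic with smooth coefficients, so $g$ is smooth. The function $\ell=\mathcal Lg$ satisfies $\mathcal L\ell=\ell$.

Write $\Gamma(v,v')=\nabla v^TH\nabla v'$ and $\Gamma(v)=\Gamma(v,v)$. For smooth $v$ and $\eta\in C_c^\infty$, integration by parts gives

$$\mathrm E\,\Gamma(\eta v)=\mathrm E[\eta^2v\mathcal Lv]+\mathrm E[v^2\Gamma(\eta)].\tag{14}$$

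Let $\chi(x)=\chi_0(x/R)$ with $R\ge1$, where $\chi_0\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ on the unit ball. Since $H$ is bounded, $\Gamma(\chi)\le c_1/R^2$ and $|\mathcal L\chi|\le c_1$. Here and below, the constants do not depend on $R$.

Applying (14) with $\eta=\chi^3$ and $v=\ell$ gives

$$\|\chi^3\Gamma(\ell)^{1/2}\|\le c_2\|\chi^2\ell\|.$$

Also $|\mathcal L(\chi^4)|\le c_3\chi^2$. Therefore

$$\|\chi^2\ell\|^2=\mathrm E[g\,\mathcal L(\chi^4\ell)]=\mathrm E\Big[g\big(\chi^4\ell+\ell\,\mathcal L(\chi^4)-8\chi^3\Gamma(\chi,\ell)\big)\Big]\le c_4\|g\|\,\|\chi^2\ell\|.$$

Letting $R\to\infty$ shows that $\ell$ and $\Gamma(\ell)^{1/2}$ belong to $L^2(\nu)$.

Now $g-\ell\in L^2(\nu)$ and $\mathcal L(g-\ell)=0$. By (14) with $\eta=\chi$ and $R\to\infty$, the function $g-\ell$ is constant.

Finally, take $u=\chi\ell$. Then

$$(\mathcal L-1)u=\ell\,\mathcal L\chi-2\Gamma(\chi,\ell)\to0\quad\text{in }L^2(\nu),$$

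and $\mathcal Lu$ stays bounded. By (12),

$$\mathrm E\operatorname{tr}\big((H\nabla^2u)^2\big)=\mathrm E[\mathcal Lu\,(\mathcal L-1)u]\to0.$$

The integrand on the left is nonnegative, and $u=\ell$ on the ball of radius $R$. Hence $\nabla^2\ell=0$, and $g$ is affine. □

## B Convexity under Translations and Dilations

Let $V_1,\dots,V_N:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For a parameter $\pi=(t_l,\beta_l)_{l=1}^N$, with $t_l\in\mathbb R$ and $\beta_l\in\mathbb R^d$, put

$$V_\pi(x)=\sum_lV_l(e^{t_l}x+\beta_l).$$

**Theorem B.1** *Let $\bar\pi=\sum_j\lambda_j\pi^j$ be a finite convex combination with positive weights. If the $\rho^j$ are logconcave probability densities with mean zero, then*

$$-\log\int e^{-V_{\bar\pi}}\ \le\ \sum_j\lambda_j\int(V_{\pi^j}+\log\rho^j)\,\rho^j.\tag{15}$$

*Proof.* Logconcave densities have finite entropy and finite moments, so the right-hand side is well defined in $(-\infty,+\infty]$.

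*The smooth case.* Assume first that the $V_l$ are smooth with bounded Hessians, and that one of them is strongly convex. Define

$$\Psi(\pi)=\max_{\theta\in\mathbb R^d}\Big\{-\log\int e^{\theta^Tx-V_\pi(x)}dx\Big\}.$$

The maximized function has a negative definite Hessian and tends to $-\infty$ as $\|\theta\|\to\infty$. Its maximizer is unique and is continuously differentiable in $\pi$, by the implicit function theorem. At the maximizer, the probability measure $\nu$ proportional to $e^{\theta^Tx-V_\pi(x)}$ has mean zero. Appendix A therefore applies, with $\nabla^2V=\nabla^2V_\pi$.

We show that $\Psi$ is convex. Let $\pi$ move along a line, and denote derivatives along it by dots. The functions $\dot V_\pi$ and $\ddot V_\pi$ grow at most quadratically, so we may differentiate under the integral. With $\gamma=\operatorname{Cov}(x,\dot V_\pi)$, this gives

$$\ddot\Psi=\mathrm E\ddot V_\pi-\operatorname{Var}\dot V_\pi+\gamma^T\operatorname{Cov}(x)^{-1}\gamma=\mathrm E\ddot V_\pi-\|\dot V_\pi^\perp\|^2.$$

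Here $\dot V_\pi^\perp$ is the component of $\dot V_\pi$ orthogonal to the affine functions. By lemma A.3, it is a limit of functions $f_u$. It thus suffices to prove

$$\mathrm E\big[\ddot V_\pi-2\dot V_\pi f_u+f_u^2\big]\ge0\qquad(u\in C_c^\infty).\tag{16}$$

By (12) and lemma A.2, the left-hand side of (16) is at least the sum of

$$\mathrm E\big[\ddot v-2\delta^T\nabla\dot v+\delta^T\nabla^2v\,\delta+\operatorname{tr}(\nabla^2v\,SH^{-1}S)\big]\tag{17}$$

over the summands $v(x)=V_l(e^{t_l}x+\beta_l)$.

For one summand, put $\tau=\dot t_l$ and $y(x)=\tau x+e^{-t_l}\dot\beta_l$. Then

$$\dot v=y^T\nabla v,\qquad\nabla\dot v=\nabla^2v\,y+\tau\nabla v,\qquad\ddot v=y^T\nabla^2v\,y+\tau^2x^T\nabla v.$$

Identity (11) gives $\mathrm E[x^T\nabla v]=\mathrm E\operatorname{tr}(H\nabla^2v)$. A cutoff justifies this, because $H$ and $\nabla^2v$ are bounded. Identity (12) gives $\mathrm E[\delta^T\nabla v]=\mathrm E\operatorname{tr}(S\nabla^2v)$. Therefore (17) equals

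$$\mathrm E\Big[(y-\delta)^T\nabla^2v\,(y-\delta)+\operatorname{tr}\big(\nabla^2v\,(S-\tau H)H^{-1}(S-\tau H)\big)\Big].$$

Both terms are nonnegative. This proves (16), so $\Psi$ is convex.

Taking $\theta=0$ shows that the left-hand side of (15) is at most $\Psi(\bar\pi)$. Since $\rho^j$ has mean zero, Jensen's inequality gives

$$\Psi(\pi^j)\le\int(V_{\pi^j}+\log\rho^j)\rho^j.$$

Convexity of $\Psi$ now proves (15) in the smooth case.

*The general case.* For an integer $k\ge1$, take the Moreau envelope

$$M_{l,k}(x)=\min_{x'}\big\{V_l(x')+\tfrac k2\|x-x'\|^2\big\}.$$

It is convex, has a $k$-Lipschitz gradient, and increases to $V_l$ as $k\to\infty$. Convolve it with the centered normal density of covariance $k^{-2}I$, and subtract $d/(2k)$. The result $V_l^{(k)}$ is smooth and convex with bounded Hessian, and

$$M_{l,k}-d/(2k)\le V_l^{(k)}\le M_{l,k}\le V_l.$$

These functions converge pointwise to $V_l$ and have an affine minorant independent of $k$.

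Apply the smooth case to them, with an additional summand $\epsilon\|x\|^2$ whose parameters are fixed at zero. We get

$$-\log\int e^{-V^{(k)}_{\bar\pi}-\epsilon\|x\|^2}\le\sum_j\lambda_j\int\big(V_{\pi^j}+\epsilon\|x\|^2+\log\rho^j\big)\rho^j.$$

Let $k\to\infty$, using dominated convergence. Dropping $\epsilon\|x\|^2$ on the left can only decrease that side. Letting $\epsilon\downarrow0$ on the right gives (15). □

*Proof of theorem 2.2.* Let $U_0(x)=U(x)-\frac12\|x\|_Q^2$. Let $\iota(r)$ equal $0$ for $r\le1$ and $+\infty$ otherwise. With $\bar\mu$ fixed as in the theorem, consider

$$V_{\mu,h}(x)=U_0(x+\mu)+\Big(\tfrac12\|x\|_Q^2+\bar\mu^TQx\Big)+\sum_i\iota\big(g_i^Tx/h_i\big).$$

This has the form $V_\pi$, with translation parameter $\mu$ and dilation parameters $-\log h_i$. Averaging the parameters of the pairs $(\mu^j,h^j)$ gives those of $(\bar\mu,\bar h)$.

Completing the square, we find

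$$-\log\int e^{-V_{\bar\mu,\bar h}}=\varphi(G\bar\mu+\bar h)-\tfrac12\|\bar\mu\|_Q^2.$$

The densities $\tilde\rho^j(x)=\rho^j(x+\mu^j)$ have mean zero, so linear terms integrate to zero against them. By admissibility, the terms involving $\iota$ vanish $\tilde\rho^j$-almost everywhere. Hence

$$\int(V_{\mu^j,h^j}+\log\tilde\rho^j)\,\tilde\rho^j=\mathcal D(\rho^j)-\tfrac12\|\mu^j\|_Q^2.$$

Substituting these two identities in (15) gives (5). □

## References

1. R.J. Berman and B. Berndtsson. Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. *Annales de la Faculté des Sciences de Toulouse*, 22:649–711, 2013.
2. K.J. Böröczky. The logarithmic Minkowski conjecture and the $L_p$-Minkowski problem. In *Harmonic Analysis and Convexity*. De Gruyter, 2023.
3. K.J. Böröczky, E. Lutwak, D. Yang, and G. Zhang. The log-Brunn–Minkowski inequality. *Advances in Mathematics*, 231:1974–1997, 2012.
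4. H.J. Brascamp and E.H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.
5. L.A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.
6. D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete and Continuous Dynamical Systems*, 39:7101–7112, 2019.
7. D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 214:410–427, 2004.
8. D. Cordero-Erausquin and B. Klartag. Moment measures. *Journal of Functional Analysis*, 268:3834–3866, 2015.
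9. E. Csizmás, R. Drenyovszki, T. Szántai, and C.I. Fábián. Applying random coordinate descent in a probability maximization scheme. Manuscript.
10. C.I. Fábián. Gaining traction: on the convergence of an inner approximation scheme for probability maximization. *Central European Journal of Operations Research*, 29:491–519, 2021.
11. C.I. Fábián, E. Csizmás, R. Drenyovszki, W. van Ackooij, T. Vajnai, L. Kovács, and T. Szántai. Probability maximization by inner approximation. *Acta Polytechnica Hungarica*, 15:105–125, 2018.
12. M. Fathi. Stein kernels and moment maps. *Annals of Probability*, 47:2172–2185, 2019.
13. E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.
14. R. Henrion and W. Römisch. Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints. *Mathematical Programming*, 100:589–611, 2004.
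15. B. Klartag. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116, pages 231–260. Springer, 2014. arXiv:1309.2767.
16. A.V. Kolesnikov. Mass transportation and contractions. arXiv:1103.1479, 2011.
17. A.V. Kolesnikov and E. Milman. Local $L^p$-Brunn–Minkowski inequalities for $p<1$. *Memoirs of the American Mathematical Society*, 277(1360), 2022.
18. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.
19. OpenAI. The logarithmic Brunn–Minkowski conjecture. Preprint, 2026. Cited from memory and not verified; no proof above depends on it.
20. A. Prékopa. Logarithmic concave measures with applications to stochastic programming. *Acta Scientiarum Mathematicarum (Szeged)*, 32:301–316, 1971.
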